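# Critical Temperature of Smoothed Greedy: Parallel Sampling, Sensitivity, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed Greedy makes greedy submodular maximization differentiable by replacing argmax with softmax at temperature $\epsilon$. We study how $\epsilon$ controls the size of the resulting Jacobian and the number of adaptive rounds needed to draw an output. Let $\tau$ bound the amount by which the marginal gain of an element can decrease. For matroid constraints of rank $K$, both quantities have a phase transition at exactly $\epsilon=2\tau$. Above this temperature, the worst-case sensitivity is $2/(\epsilon-2\tau)$, and the optimal number of rounds is $(1+o(1))\ln K/\ln(\epsilon/2\tau)$. Below it, the sensitivity can be linear in $K$, and every sampler with polynomially many queries needs $\Omega(K/\ln K)$ rounds. For cardinality constraints, the critical temperature of the sensitivity is $\tau$. We also give an exact sampler for arbitrary temperatures whose number of rounds is nearly optimal in terms of the optimal value.

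## 1 Introduction

Learning pipelines often contain a step that solves

$$\text{maximize}\quad f(X,\theta)\qquad\text{subject to}\quad X\in\mathcal I, \tag{1}$$

where $f(\cdot,\theta)$ is a monotone submodular function on an $n$-element set $V$, and $(V,\mathcal I)$ has rank $K$. To differentiate this step with respect to $\theta$, Sakaue [1] studied Smoothed Greedy. With the entropy regularizer, it repeatedly adds a feasible element with probability proportional to $\exp(\text{marginal gain}/\epsilon)$. It keeps the classical approximation guarantees up to an additive loss of $\epsilon K\ln n$, and derivatives of its expected output can be estimated from samples.

This accounts for what a positive temperature costs. Less is known about what it buys beyond the existence of derivatives. Each step is smooth, but one changed choice alters later gains, which may change more choices. This feedback could make the derivatives large. It also appears to force the $K$ steps to be executed one after another. We therefore ask:

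*At what temperature does a local change stop spreading through the output?*

*At what temperature does the algorithm stop being inherently sequential?*

Suppose that no marginal gain can decrease by more than $\tau$ as the solution grows. Every selection probability is then within a factor $e^{\tau/\epsilon}$ of that for a modular function, so one might expect both answers to degrade gradually with $\tau/\epsilon$.

**Our contribution** is to show that there is instead a sharp transition, and to locate it. For matroid constraints and fixed $\tau/\epsilon$, the worst case is as follows.

| | $\epsilon>2\tau$ | $\epsilon<2\tau$ |
|---|---|---|
| Sensitivity | $2/(\epsilon-2\tau)$ | $\Theta(K/\epsilon)$ |
| Rounds to sample | $(1+o(1))\ln K/\ln(\epsilon/2\tau)$ | between $\Omega(K/\ln K)$ and $K$ |

**Parallel sampling.** We express the output as the fixed point of a random map that takes one round of queries to evaluate. The expected number of unresolved choices shrinks by the factor $2\tau/\epsilon$ per round, or $\tau/\epsilon$ under a cardinality constraint. The sampler is exact.

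**Gradient bounds.** Above the critical temperature, we bound derivatives of expected outputs independently of $n$ and $K$.

**Lower bounds.** One family of partition-matroid instances shows that the threshold, the sensitivity bound, and the leading constant in the number of rounds are all optimal. The round bounds hold against every algorithm, including approximate samplers. A second family shows that the sensitivity threshold for cardinality constraints is $\tau$.

### 1.1 Related work

Softmax versions of the greedy algorithm were used for learning in [2, 3] and generalized in [1]. The same process is the repeated exponential mechanism of private optimization [4]. Epasto et al. [5] determine the trade-off between accuracy and smoothness for one softmax step, and Wang [6] studies thresholds for fixed points of logit maps. The closest work on sensitivity is that of McMeel and Yoshida [7]. They show that deleting one element can change $\Omega(K)$ elements of the output of the greedy and random greedy algorithms, even at arbitrarily small curvature. We know of no earlier bound on the Jacobian of Smoothed Greedy that is independent of $K$.

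Near-optimal approximation ratios can be reached in polylogarithmically many adaptive rounds (see [8] for the model and [9] for matroids). Those algorithms have different output distributions, so they do not supply the samples required by the estimator of [1]. Faithful parallel simulation is known for random greedy independent sets in graphs [10] and for single-site dynamics with a bounded Dobrushin matrix [11]. Here pairwise influences need not be summable: under a truncation $\tau\min\{|X\cap A|,k\}$, any element of $A$ can change the gain of any other by $\tau$. The general $\tilde O(\sqrt n)$-round sampler of [12] needs conditional marginals in arbitrary order, which a value oracle does not provide. A different threshold phenomenon in parallel sampling, at the reconstruction threshold, appears in [13].

We borrow several techniques. Fixed-point iteration with shared randomness is used in [11], and the sandwiching of an order-reversing map comes from perfect simulation [14]. Our hard instances use hidden layers [8, 15, 16] and flattening near symmetric points [17]. The sampler for arbitrary temperatures verifies a speculative prefix, as in [15, 18]. The new ingredients are the contraction argument based on Lemma 1 and a construction that attains its rate.

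### 1.2 Notation and definition

Throughout, $f$ is normalized, monotone, and submodular. We write $f_X(v)=f(X\cup\{v\})-f(X)$, and $\mathrm{OPT}$ for the optimal value of (1). Unless stated otherwise, $(V,\mathcal I)$ is a matroid.

Smoothed Greedy starts from $S_0=\emptyset$. In step $k$ it draws $s_k$ from the addable elements, with probability proportional to $\exp(f_{S_{k-1}}(s_k)/\epsilon)$, and sets $S_k=S_{k-1}\cup\{s_k\}$. It returns the maximal set $S$ so obtained.

The *drop* of $f$ is $\max_v\big(f(v)-f_{V\setminus\{v\}}(v)\big)$, an additive version of curvature. We let $\tau>0$ be an upper bound on it, and put

$$c=\begin{cases}1&\text{for cardinality constraints,}\\2&\text{for general matroids,}\end{cases}\qquad\qquad\rho=\frac{c\tau}{\epsilon}.$$

Consider the parametrization $f(X)+\sum_{v\in X}\theta_v$. Let $J_v=\partial\,\mathbb E[\mathbf 1_S]/\partial\theta_v$ at $\theta=0$, which is a column of the Jacobian used for sensitivity analysis in [1]. The *sensitivity* of the instance is

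$$\chi=\max_{v:\ \Pr(v\in S)>0}\ \frac{\|J_v\|_1}{\Pr(v\in S)}.$$

A *round* is a batch of value queries to $f$ that may depend on the answers to earlier batches. Samplers know $\mathcal I$, $\tau$, and $\epsilon$.

## 2 Parallel smoothed greedy algorithm

The sampler draws all its randomness at the start, as a list of proposals $(u_j,\xi_j)$, $j=1,\dots,N$. Each has a *label* $u_j\in V$ and a *tolerance* $\xi_j\ge0$. Labels may repeat.

For an index set $P$, let $u(P)$ be its set of labels and let $P_{<j}=\{i\in P:i<j\}$. Define

$$d_j(P)=\begin{cases}f(u_j)-f_{u(P_{<j})}(u_j)&\text{if }u_j\notin u(P_{<j}),\\ \tau&\text{otherwise.}\end{cases}$$

This is the gain that proposal $j$ has lost to its predecessors in $P$. It lies in $[0,\tau]$ and is nondecreasing in $P$. We also define

$$\mathrm{Pass}(P)=\{1\le j\le N:\ \xi_j\ge d_j(P)\},\qquad \mathrm{Basis}(P)=\{j\in P:\ u_j\notin\operatorname{span}u(P_{<j})\}.$$

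Let $\mathrm{Keep}=\mathrm{Basis}$ if $c=2$, and let $\mathrm{Keep}$ be the identity if $c=1$.

> **Algorithm 1** Parallel Smoothed Greedy
>
> 1. Query $f(v)$ for all $v\in V$.
> 2. For $j=1,2,\dots$, draw $u_j$ from $V\setminus\operatorname{span}\{u_i:i<j,\ \xi_i\ge\tau\}$ with probability proportional to $e^{f(u_j)/\epsilon}$, and draw an independent exponential $\xi_j$ of mean $\epsilon$. Stop at the index $N$ where $K$ tolerances are at least $\tau$.
> 3. Set $A^0=\emptyset$. Compute $A^t=\mathrm{Keep}(\mathrm{Pass}(A^{t-1}))$ for $t=1,2,\dots$ until $A^t=A^{t-1}$.
> 4. Return the labels of $\mathrm{Basis}(A^t)$ in index order.

Step 2 makes no queries, and $\mathbb E[N]=Ke^{\tau/\epsilon}$. Each iteration of Step 3 is one round of at most $2N$ queries.

The analysis rests on the following inequality. One extra proposal may lower the gains of many elements, but its total effect along a sequence is at most $\tau$. Proofs for Sections 2 and 3 that are not given in place are in Appendix A.

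**Lemma 1.** *For all index sets $L\subseteq U$, we have $\sum_{j\in U}\big(d_j(U)-d_j(L)\big)\le\tau\,|U\setminus L|$.*

**Theorem 1.** *Algorithm 1 returns a sequence distributed exactly as $(s_1,\dots,s_K)$. If $\rho<1$, then for every $\gamma\in(0,1)$, with probability at least $1-\gamma$ its number of rounds is at most*

$$\left\lceil\frac{\ln(eK/\gamma)}{\ln(1/\rho)}\right\rceil+2 .$$

*Proof sketch.* We enclose both $A^t$ and the fixed point between sets $L^t\subseteq U^t$. A proposal stays unresolved only if its tolerance falls between $d_j(L^{t-1})$ and $d_j(U^{t-1})$. By memorylessness and Lemma 1, the expected number of relevant such proposals is at most $(\tau/\epsilon)\,\mathbb E|U^{t-1}\setminus L^{t-1}|$. Each contributes at most $c$ indices to $U^t\setminus L^t$. ∎

## 3 Gradient bounds

The same representation limits the effect of a single choice on the rest of the run.

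**Lemma 2.** *Let $\rho<1$, $X\in\mathcal I$, and let $v$ be addable to $X$. The runs of Smoothed Greedy continued from $X$ and from $X\cup\{v\}$ can be coupled so that their outputs satisfy $\mathbb E|S\triangle S'|\le2/(1-\rho)$.*

Now let $f(X,\theta)$ be differentiable in a real parameter $\theta$. Let $Q$ map sets to a normed space, with $\|Q(X)-Q(Y)\|\le|X\triangle Y|$.

**Theorem 2.** *If $f(\cdot,\theta)$ has drop at most $\tau$ and $\epsilon>c\tau$, then*

$$\big\|\partial_\theta\,\mathbb E[Q(S)]\big\|\le\frac{2}{\epsilon-c\tau}\ \mathbb E\sum_{k=1}^K\big|\partial_\theta f_{S_{k-1}}(s_k,\theta)\big|.$$

*In particular, $\chi\le2/(\epsilon-c\tau)$. At every temperature, $\chi\le2K/\epsilon$.*

*Proof.* Put $h_k=\partial_\theta f_{S_{k-1}}(s_k,\theta)$ and $\mu_k=\mathbb E[Q(S)\mid s_1,\dots,s_k]$. The log-probability of the output sequence has derivative $\epsilon^{-1}\sum_k\big(h_k-\mathbb E[h_k\mid s_1,\dots,s_{k-1}]\big)$. The score-function identity therefore gives

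$$\partial_\theta\,\mathbb E[Q(S)]=\frac1\epsilon\sum_{k=1}^K\mathbb E\big[h_k(\mu_k-\mu_{k-1})\big].$$

We always have $\|\mu_k-\mu_{k-1}\|\le2K$. When $\rho<1$, Lemma 2 gives the bound $2/(1-\rho)$. For the claims on $\chi$, take $Q(S)=\mathbf 1_S$ with the $\ell_1$ norm and $\theta=\theta_v$, so that $\sum_k|h_k|$ is the indicator of $v\in S$. ∎

## 4 Lower bounds

We now show that both theorems are optimal for matroids. In this section $\tau/\epsilon$ is fixed, and implied constants may depend on it. Proofs are in Appendices B and C.

**Theorem 3.** *Over all matroid instances with drop at most $\tau$,*

$$\sup\chi=\frac{2}{\epsilon-2\tau}\quad\text{if }\epsilon>2\tau,\qquad\qquad\sup\chi=\infty\quad\text{if }\epsilon\le2\tau.$$

*If $\epsilon<2\tau$, then for every large $K$ some partition-matroid instance of rank $K$ has an element $v$ with $\|J_v\|_1=\Omega(K/\epsilon)$.*

**Theorem 4.** *Consider a randomized algorithm that makes at most $q\le\exp(K^{o(1)})$ queries in at most $T$ rounds. Suppose that its output is within total variation distance $0.99$ of the set $S$ on every partition-matroid instance with rank $K$, $n\le2K$, and drop at most $\tau$. Then*

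$$T\ge(1-o(1))\frac{\ln K}{\ln(\epsilon/2\tau)}\quad\text{if }\epsilon>2\tau,\qquad\qquad T=\Omega\!\left(\frac{K}{\ln(qK)}\right)\quad\text{if }\epsilon<2\tau.$$

The first bound is matched by Algorithm 1, cut off as in Theorem 1 with $\gamma=1/\ln K$ and aborted if $N>K^2$.

*Proof sketch of Theorems 3 and 4.* The instance has a sequence of levels. Each level consists of pairs with opposite hidden colors, and one element is taken from each pair. A color imbalance $z$ in one level tilts about $(\tau/\epsilon)z$ choices in the next. A changed choice adds one color and removes the other, so the imbalance is multiplied by nearly $2\tau/\epsilon$. Summing over levels gives Theorem 3. The function ignores colors at nearly balanced sets, so an algorithm can discover only one level per round. It must nevertheless reproduce the imbalance of the last level, which gives Theorem 4. ∎

Under a cardinality constraint, an extra element displaces another only at the end of the run, so the doubling does not compound.

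**Theorem 5.** *Over all cardinality-constrained instances with drop at most $\tau$, we have $\sup\chi=\infty$ if $\epsilon\le\tau$, and*

$$\frac{2\epsilon}{\epsilon^2-\tau^2}\le\sup\chi\le\frac{2}{\epsilon-\tau}\quad\text{if }\epsilon>\tau.$$

**Extensible systems.** For the $\kappa$-extensible systems of [1] with $\kappa\ge2$, no temperature suffices, because of the familiar alternating-path cascade. Take matchings in a path with edges $e_1,\dots,e_{2K}$, and modular weights that are equal on $e_1,e_2$ and decrease steeply afterwards. With probability $1-o(1)$, the first choice decides between all odd edges and all even edges. Raising the weight of $e_1$ by $\epsilon$ thus moves $\mathbb E[\mathbf 1_S]$ by $\Omega(K)$ in $\ell_1$, although the drop is zero.

**Remaining cases.** We do not determine the growth rates at $\epsilon=2\tau$. For the number of rounds under a cardinality constraint, we prove only that $\epsilon>\tau$ suffices for a logarithmic bound.

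## 5 Applications

### 5.1 Sensitivity analysis

The main experiments of [1] use $f(X,\theta)=\sum_t\big(1-\prod_{v\in X}(1-\theta_{v,t})\big)$ under a cardinality constraint. Its drop is

$$\tau=\max_v\sum_t\theta_{v,t}\Big(1-\prod_{u\ne v}(1-\theta_{u,t})\Big).$$

Along a run, $\partial f(S_k,\theta)/\partial\theta_{v,t}$ is zero until $v$ is chosen. It then jumps to at most $1$ and is nonincreasing and nonnegative afterwards. For $\epsilon>\tau$, Theorem 2 gives

$$\sum_{u\in V}\left|\frac{\partial\Pr(u\in S)}{\partial\theta_{v,t}}\right|\le\frac{4\Pr(v\in S)}{\epsilon-\tau}.$$

Every column of the Jacobian is thus certified to have norm at most $4/(\epsilon-\tau)$, without sampling.

### 5.2 Decision-focused learning

Once an output sequence is known, its score depends only on gains and their derivatives at known prefixes. The unbiased gradient estimator of [1] therefore costs one round more than sampling, which is $O(\ln K)$ rounds above the critical temperature.

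To keep the additive loss at most $\eta\,\mathrm{OPT}$, one takes $\epsilon=\eta\,\mathrm{OPT}/(K\ln n)$. This exceeds the critical temperature only for functions of small drop. The next result, proved in Appendix D, covers all other functions.

**Theorem 6.** *For every downward-closed $\mathcal I$ of rank $K\ge2$ and every $\epsilon>0$, the output sequence can be sampled exactly in*

$$O\Big(\sqrt{(\mathrm{OPT}/\epsilon+K\ln n)\ln K}\Big)$$

*expected rounds of $O(n)$ queries. Conversely, for $K\ln K\le W\le K^2$, sampling within total variation distance $0.99$ with polynomially many queries requires $\Omega(\sqrt W/\ln^{3/2}W)$ rounds on matroid instances with $n\le2K$ and $\mathrm{OPT}/\epsilon\le W$.*

At $\epsilon=\eta\,\mathrm{OPT}/(K\ln n)$ with $\eta\le1$, this is $\tilde O(\sqrt{K/\eta})$ rounds.

## Broader Impact

The drop can be computed with $2n+1$ queries, so a user can check in advance whether a chosen temperature guarantees stable outputs. The results are theoretical, and we report no experiments. The lower bounds use large instances with widely spread weights, and they do not imply that typical instances are unstable below the threshold.

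## References

[1] S. Sakaue. Differentiable greedy submodular maximization: Guarantees, gradient estimators, and applications. arXiv:2005.02578, 2020.

[2] S. Tschiatschek, A. Sahin, and A. Krause. Differentiable submodular maximization. IJCAI, 2018.

[3] T. Powers et al. Differentiable greedy networks. arXiv preprint, 2018.

[4] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

[5] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS, 2020.

[6] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[7] C. McMeel and Y. Yoshida. Sensitivity analysis of monotone submodular function maximization. arXiv:2010.04281, 2020.

[8] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.

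[9] C. Chekuri and K. Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. STOC, 2019.

[10] G. Blelloch, J. Fineman, and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA, 2012.

[11] H. Liu and Y. Yin. Simple parallel algorithms for single-site dynamics. STOC, 2022.

[12] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

[13] C. Wen, W. Liang, and J. Lu. The price of not planning: Parallel sampling depth peaks at the reconstruction threshold. arXiv:2611.21285, 2026.

[14] O. Häggström and K. Nelander. Exact sampling from anti-monotone systems. Statistica Neerlandica, 1998.

[15] R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. J. Comput. Syst. Sci., 1988.

[16] W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC, 2020.

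[17] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

[18] Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

---

# Appendix

## A Proofs of upper bounds

### A.1 Basic lemmas

**Proof of Lemma 1.** Define

$$\Psi(P)=\sum_{v\in u(P)}f(v)-f(u(P))+\tau\big(|P|-|u(P)|\big).$$

Adding an index with a new label $v$ raises $\Psi$ by $f(v)-f_{u(P)}(v)\le\tau$. Adding one with a repeated label raises it by $\tau$. Hence $\Psi(U)-\Psi(L)\le\tau|U\setminus L|$. Adding the indices of $P$ in increasing order shows that $\Psi(P)=\sum_{j\in P}d_j(P)$. Since $d_j(L)\ge0$,

$$\sum_{j\in U}\big(d_j(U)-d_j(L)\big)\le\sum_{j\in U}d_j(U)-\sum_{j\in L}d_j(L)=\Psi(U)-\Psi(L).\qquad∎$$

**Lemma 3.** *The equation $A=\mathrm{Keep}(\mathrm{Pass}(A))$ has a unique solution, and Step 3 reaches it. The labels of $\mathrm{Basis}(A)$ are distributed as $(s_1,\dots,s_K)$.*

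*Proof.* Whether $j\in\mathrm{Keep}(\mathrm{Pass}(P))$ depends on $P$ only through $P_{<j}$. Thus the solution is unique, and $A^t$ agrees with it on the first $t$ indices.

Condition on the proposals before $j$. Let $X=u(A_{<j})$, and suppose that $X$ has rank less than $K$. Then $X$ is independent and spans every earlier label that passed. This includes all earlier labels with tolerance at least $\tau$. Consequently $j\le N$, and every element $v$ addable to $X$ is eligible in Step 2. The probability that proposal $j$ adds $v$ is proportional to

$$e^{f(v)/\epsilon}\,e^{-(f(v)-f_X(v))/\epsilon}=e^{f_X(v)/\epsilon}.$$

All other outcomes leave $X$ unchanged. The next element added therefore has the softmax distribution, and rank $K$ is reached by index $N$. ∎

For $P\subseteq P'$, define $L(P,P')=P$ and $U(P,P')=P'$ if $c=1$. If $c=2$, define

$$L(P,P')=\{j\in P:u_j\notin\operatorname{span}u(P'_{<j})\},\qquad U(P,P')=\{j\in P':u_j\notin\operatorname{span}u(P_{<j})\}.$$

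Enlarging $P$ or shrinking $P'$ can only enlarge $L$ and shrink $U$.

**Lemma 4.** *Write $L=L(P,P')$ and $U=U(P,P')$. Then $L\subseteq\mathrm{Keep}(X)\subseteq U$ whenever $P\subseteq X\subseteq P'$, and $|U\setminus L|\le c\,|U\setminus P|$.*

*Proof.* The case $c=1$ is immediate. For $c=2$, the inclusions follow from monotonicity of the span. Let $D=U\setminus P$. Since $U\cap P=\mathrm{Basis}(P)$, we have $|U|=\operatorname{rank}u(P)+|D|$. An index of $\mathrm{Basis}(P')$ lies in $L$ if it is in $P$, and lies in $D$ otherwise. Hence $|L|\ge\operatorname{rank}u(P')-|D|$, and $|U|-|L|\le2|D|$. ∎

Taking $P=X\cap Y$ and $P'=X\cup Y$ gives

$$|\mathrm{Keep}(X)\triangle\mathrm{Keep}(Y)|\le c\,|X\triangle Y|,\qquad|\mathrm{Basis}(X)\triangle\mathrm{Basis}(Y)|\le2|X\triangle Y|. \tag{A1}$$

Let $\mathcal F_j$ be generated by $u_j$ and the proposals before $j$.

**Lemma 5.** *Let the events $E_j\subseteq\{j\le N\}$ and the variables $0\le a_j\le b_j$ be $\mathcal F_j$-measurable. Let $Y=\{j:E_j\text{ holds and }\xi_j\ge a_j\}$. Then*

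$$\mathbb E\,|\{j\in Y:\xi_j<b_j\}|\le\frac1\epsilon\,\mathbb E\sum_{j\in Y}(b_j-a_j).$$

*Proof.* Given $\mathcal F_j$ and $j\in Y$, the event $\xi_j<b_j$ has probability $1-e^{-(b_j-a_j)/\epsilon}\le(b_j-a_j)/\epsilon$. Sum over $j$. ∎

### A.2 Proof of Theorem 1

Exactness is Lemma 3. Let $L^0=\emptyset$ and $U^0=\{1,\dots,N\}$. For $t\ge1$, set

$$P^t=\mathrm{Pass}(U^{t-1}),\quad\bar P^t=\mathrm{Pass}(L^{t-1}),\quad L^t=L(P^t,\bar P^t),\quad U^t=U(P^t,\bar P^t).$$

The map $\mathrm{Pass}$ reverses inclusion. By induction and Lemma 4, we have $L^{t-1}\subseteq L^t\subseteq U^t\subseteq U^{t-1}$, and both $A^t$ and the fixed point $A$ lie between $L^t$ and $U^t$. Membership of $j$ in any of these sets is determined by the first $j$ proposals.

Apply Lemma 5 with $a_j=d_j(L^{t-1})$ and $b_j=d_j(U^{t-1})$. Let $E_j$ be the event that $j\le N$ and, if $c=2$, that $u_j\notin\operatorname{span}u(P^t_{<j})$. Then $Y=U^t$, and the indices counted in the lemma form $U^t\setminus P^t$. Using Lemma 4, Lemma 5, the inclusion $U^t\subseteq U^{t-1}$, and Lemma 1, we obtain

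$$\mathbb E|U^t\setminus L^t|\le c\,\mathbb E|U^t\setminus P^t|\le\frac c\epsilon\,\mathbb E\sum_{j\in U^{t-1}}(b_j-a_j)\le\rho\,\mathbb E|U^{t-1}\setminus L^{t-1}|.$$

For $\rho<1$, it follows that $\Pr(A^t\ne A)\le\rho^t\,\mathbb E[N]\le eK\rho^t$. Step 1 takes one more round, and so does detecting the fixed point. ∎

### A.3 Proof of Lemma 2

Contract $X$ and replace $f$ by $f(X\cup\cdot)-f(X)$. This preserves the bound on the drop and the type of constraint, so we may assume $X=\emptyset$.

Generate proposals as in Step 2, and then prepend an index $0$ with label $v$. Define $A$ and $B$, recursively in the index, by

$$A=\mathrm{Keep}(P_A),\quad P_A=\{0\}\cup\mathrm{Pass}(A),\qquad B=\mathrm{Keep}(P_B),\quad P_B=\mathrm{Pass}(B).$$

The proof of Lemma 3 shows that $\mathrm{Basis}(A)$ and $\mathrm{Basis}(B)$ give the runs from $\{v\}$ and from $\emptyset$.

Let $C_A=A\setminus P_B$ and $C_B=B\setminus P_A$. An index $j\ge1$ in $C_A$ satisfies $\xi_j<d_j(B)\le d_j(A\cup B)$. Apply Lemma 5 with $Y=A\setminus\{0\}$, and then Lemma 1 to $A\subseteq A\cup B$. This yields

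$$\mathbb E|C_A|\le1+\frac1\epsilon\,\mathbb E\sum_{j\in A}\big(d_j(A\cup B)-d_j(A)\big)\le1+\frac\tau\epsilon\,\mathbb E|B\setminus A|.$$

In the same way, $\mathbb E|C_B|\le(\tau/\epsilon)\,\mathbb E|A\setminus B|$.

Put $X_A=(A\cup B)\cap P_A$ and $X_B=(A\cup B)\cap P_B$. Removing indices that $\mathrm{Keep}$ discards does not change its value, so $\mathrm{Keep}(X_A)=A$ and $\mathrm{Keep}(X_B)=B$. Moreover, $X_A\triangle X_B=C_A\cup C_B$. By (A1),

$$\mathbb E|A\triangle B|\le c+\rho\,\mathbb E|A\triangle B|.$$

This expectation is at most $\mathbb E[N]+1<\infty$, and hence at most $c/(1-\rho)$. If $c=2$, the outputs are $u(A)$ and $u(B)$. If $c=1$, the second inequality of (A1) bounds their difference by $2|A\triangle B|$. Both cases give $2/(1-\rho)$. ∎

## B Proofs of lower bounds for matroids

By scaling $f$, we take $\epsilon=1$.

### B.1 Construction

Fix $0<r<\min\{2\tau,2\}$ and $r/2<\lambda<\min\{\tau,1\}$. Let $\eta>0$ be sufficiently small, with $(1+\eta)\lambda\le\tau$. Put $\alpha=\eta^3$ and $\beta=\eta^8/32$. Constants in $O(\eta)$ depend only on $r$ and $\lambda$.

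Take level sizes $m_1,\dots,m_R$ with $m_{i+1}=\lfloor rm_i\rfloor$, all at least a sufficiently large constant $m_0=m_0(r,\lambda,\eta)$. Put $k_i=\lceil\alpha m_i\rceil$, and let $K\ge3\sum_im_i$.

**Matroid.** There are $K$ ordered parts, each of capacity one. Level $i$ consists of $m_i$ pairs $p=\{a_p,b_p\}$, followed by $m_i+2k_i$ singletons called *switches*. The levels come in order, and further singletons at the end bring the rank to $K$. Thus $n\le2K$.

**Colors.** Each pair has an independent uniform sign $\sigma_p\in\{\pm1\}$. The element $b_p$ has color $\sigma_p$, and $a_p$ has color $-\sigma_p$. For a set $X$, let

- $n_i^\pm$ be the number of its level-$i$ elements of color $\pm$,
- $y_i^\pm$ be the number of those that are $b$-elements, and
- $n_i^0$ be the number of its level-$i$ switches.

Put $z_i=n_i^+-n_i^-$ and $\zeta_i=y_i^+-y_i^-$. For $i<R$, define

$$x_i^\pm=n_i^\pm+\tfrac12n_i^0+\eta\,y_{i+1}^\mp-m_i,\qquad\bar x_i=\tfrac12(x_i^++x_i^-).$$

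Then $x_i^+-x_i^-=z_i-\eta\zeta_{i+1}$, while $\bar x_i$ does not depend on the signs.

**Penalties.** Let

$$\ell_i=2k_i+\tfrac12(1+\eta)\eta^2m_{i+1},\qquad\delta_i=\tfrac12\eta\alpha m_i.$$

Let $\Gamma_i$ vanish on $(-\infty,0]$ and satisfy $\Gamma_i'(x)=\min\{1,x/\ell_i\}$ for $x\ge0$. Define

$$G_i(x^+,x^-)=\Gamma_i(\tilde x^+)+\Gamma_i(\tilde x^-),\qquad\tilde x^\pm=\operatorname{median}\{x^\pm-\delta_i,\ \bar x,\ x^\pm+\delta_i\}.$$

In words, each argument moves toward the mean $\bar x$ by at most $\delta_i$. In particular,

$$G_i(x^+,x^-)=2\Gamma_i(\bar x)\qquad\text{if }|x^+-x^-|\le2\delta_i. \tag{A2}$$

**Objective.** Let $M=3\ln K+\ln(1/\eta)+5$. An element of the $j$-th part has weight $w_v=(K+1-j)M$, with two adjustments. We add $\ln\eta$ for every $b$-element, and a further $\vartheta\sigma_p$ for each $b_p$ in level 1, where $|\vartheta|\le\eta$. Set

$$f(X)=\sum_{v\in X}w_v-\lambda\sum_{i<R}G_i\big(x_i^+(X),x_i^-(X)\big).$$

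The *ordered run* visits the parts in order and makes a softmax choice within each.

**Lemma 6.** *The function $f$ is normalized, monotone, and submodular, with drop at most $\tau$. Smoothed Greedy is within total variation distance $1/K$ of the ordered run.*

*Proof.* In each of the three regions determined by the median, $\partial G_i/\partial x^\pm=\Gamma_i'(\tilde x^\pm)$. These derivatives are continuous, lie in $[0,1]$, and are nondecreasing in both arguments. The functions $x_i^\pm$ are affine in $\mathbf 1_X$ with nonnegative coefficients. Hence each penalty is monotone and supermodular, and it vanishes at $\emptyset$.

The coefficients of one element sum to at most $1+\eta$ over all the $x_i^\pm$. Its marginal penalty thus lies in $[0,(1+\eta)\lambda]$. This bounds the drop, and the choice of $M$ gives monotonicity.

Suppose that the first $j-1$ parts have been used. Part $j$ contains an element of gain at least $(K+1-j)M-2$, while later parts have gains at most $(K-j)M$. The probability of ever leaving the order is therefore at most $2K^2e^{2-M}\le1/K$. ∎

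### B.2 Propagation of the imbalance

Let $g(\pi)=\eta e^{-\pi}/(1+\eta e^{-\pi})$. For $|\pi|\le\eta$, we have $-g'(\pi)=(1+O(\eta))\eta$. Define $\vartheta_0$ by $g(-\vartheta_0)-g(\vartheta_0)=(1+\eta)\alpha$, so that

$$\vartheta_0=(1+O(\eta))\frac{\alpha}{2\eta}. \tag{A3}$$

**Lemma 7.** *Let $\vartheta=\vartheta_0$. With probability at least $1-1/K-5\sum_ie^{-\beta m_i}$ over the signs and the run, $z_i(S)\ge\alpha m_i$ for every $i$.*

*Proof.* By Lemma 6, it suffices to study the ordered run. It does not depend on $\sigma_p$ before reaching $p$, so we reveal each sign at that moment.

In level 1, the element $b_p$ is chosen with probability $g(-\vartheta_0\sigma_p)$. Thus $z_1$ is a sum of $m_1$ independent $\pm1$ variables of mean $(1+\eta)\alpha$. Hoeffding's inequality proves the claim for $i=1$.

Now condition on a history through level $i$, including its switches, with $z_i\ge\alpha m_i$. Write $m=m_i$ and $m'=m_{i+1}$, and omit the index $i$ from $x^\pm,k,\ell,\Gamma,G$. Let $y(t)$ and $\zeta(t)$ be the values of $y_{i+1}^++y_{i+1}^-$ and $\zeta_{i+1}$ after $t$ pairs of level $i+1$. At that time,

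$$\bar x=k+\tfrac12\eta\,y(t),\qquad x^+-x^-=z_i-\eta\,\zeta(t).$$

The penalty $G_{i+1}$, if present, stays zero throughout these pairs, since both its arguments are nonpositive until its switches are chosen. The next $b$-element is therefore chosen with probability $g(\pi^\pm)$ if its color is $\pm$, where

$$\pi^+=\lambda\big[G(x^+,x^-+\eta)-G(x^+,x^-)\big],\qquad\pi^-=\lambda\big[G(x^++\eta,x^-)-G(x^+,x^-)\big].$$

Both values lie in $[0,\eta]$. The conditional drift of $\zeta$ is $\tfrac12\big(g(\pi^+)-g(\pi^-)\big)$.

*Drift.* Call $t$ *active* if $y(t)\le(1+\eta)\eta m'$ and $\zeta(t)\le\alpha m'$. At an active time, $\bar x\in[k,\ell-k]$. Since $m'\le2m$, we also have $x^+-x^-\ge(1-2\eta)\alpha m$. Hence

$$\tilde x^+\ge\bar x+\omega,\qquad\tilde x^-\le\bar x-\omega,\qquad\text{where }\omega=\tfrac12(1-3\eta)\alpha m\le k.$$

It follows that $\Gamma'(\tilde x^+)-\Gamma'(\tilde x^-)\ge2\omega/\ell$. The partial derivatives of $G$ are nondecreasing and $1/\ell$-Lipschitz in each argument, so

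$$\pi^-\ge\lambda\eta\,\Gamma'(\tilde x^+),\qquad\pi^+\le\lambda\eta\big(\Gamma'(\tilde x^-)+\eta/\ell\big).$$

For large $m_0$, we have $\ell\le(1+O(\eta))\eta^2rm/2$. Therefore

$$\pi^--\pi^+\ge\frac{\lambda\eta(2\omega-\eta)}{\ell}\ge(1-O(\eta))\frac{2\lambda\alpha}{r\eta}.$$

The drift at an active time is thus at least $(1-O(\eta))\lambda\alpha/r$. Because $\lambda/r>1/2$, this is at least $(\tfrac12+2\eta)\alpha$ for small $\eta$.

*Concentration.* Let $H(t)$ be the martingale part of $\zeta(t)$, whose increments are at most $2$ in absolute value. Each $b$-element is chosen with conditional probability at most $\eta$. By the Azuma–Hoeffding inequality and its maximal form, with probability at least $1-5e^{-\beta m'}$,

$$y(m')\le(1+\eta)\eta m',\qquad\max_t|H(t)|\le\tfrac12\eta\alpha m',\qquad\Big|\sum_p\sigma_p\Big|\le\eta\alpha m',$$

where the sum is over level $i+1$. Assume these events.

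If $\zeta$ never exceeds $\alpha m'$, all times are active, and $\zeta(m')\ge(\tfrac12+\eta)\alpha m'$. Otherwise, consider the last time at which $\zeta>\alpha m'$. All later times are active and have nonnegative drift, so

$$\zeta(m')\ge\alpha m'-1-\eta\alpha m'\ge(\tfrac12+\eta)\alpha m'.$$

Exactly one element is taken from each pair. In both cases, $z_{i+1}=2\zeta(m')-\sum_p\sigma_p\ge\alpha m'$. A union bound over the levels finishes the proof. ∎

### B.3 Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, let $\Phi(\vartheta)=\mathbb E\sum_iz_i(S)$, with the expectation over both the signs and the run. At $\vartheta=0$, reversing all signs preserves $f$ and negates each $z_i$. Hence $\Phi(0)=0$.

Suppose that the failure probability in Lemma 7 is at most $\eta\alpha/2$. Since $|z_i(S)|\le m_i$, we get $\Phi(\vartheta_0)\ge(1-\eta)\alpha\sum_im_i$. By (A3) and the mean value theorem, some $\vartheta\in[0,\vartheta_0]$ has

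$$\Phi'(\vartheta)\ge(1-O(\eta))\,2\eta\sum_im_i.$$

For fixed signs, $\sum_iz_i(S)$ is linear in $\mathbf 1_S$ with coefficients in $\{0,\pm1\}$. The parameter $\vartheta$ changes only the weights of the level-1 elements $b_p$, at rates $\pm1$. So for some choice of signs,

$$\sum_{p\text{ in level }1}\|J_{b_p}\|_1\ge(1-O(\eta))\,2\eta\sum_im_i. \tag{A4}$$

For these elements, Lemma 6 gives $\Pr(b_p\in S)\le\eta e^{\vartheta_0}+1/K\le(1+O(\eta))\eta$. Consequently,

$$\chi\ge(1-O(\eta))\,\frac{2\sum_im_i}{m_1}. \tag{A5}$$

*Case $2\tau\le1$.* Fix $R$ and let $m_1\to\infty$. The failure probability tends to zero, and $\sum_im_i/m_1\to(1-r^R)/(1-r)$. Then let $R\to\infty$, $\eta\to0$, and $r\uparrow2\tau$, in this order. The bound (A5) tends to $2/(1-2\tau)$, or to infinity if $2\tau=1$.

*Case $2\tau>1$.* Take $r>1$, and let $m_1$ be a large constant. Then $m_{i+1}\ge m_i+1$, so the failure probability is small enough for every $R$. Choose the largest $R$ with $3\sum_im_i\le K$. Since $m_{i+1}\le2m_i$, we have $\sum_im_i\ge K/9$. By (A4), one of the $m_1$ columns has norm $\Omega(K)$.

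Undoing the scaling divides all derivatives by $\epsilon$. ∎

### B.4 Proof of Theorem 4

Set $\vartheta=\vartheta_0$, give the algorithm everything except the signs, and fix its random bits. Suppose that $T\le R-2$.

Let $f^{(t)}$ be obtained from $f$ by replacing $G_i$ with $2\Gamma_i(\bar x_i)$ for all $i>t$. It depends only on the signs of levels $1,\dots,t+1$. Consider a simulation that answers round $t$ using $f^{(t)}$. Its queries in round $t$ depend only on the signs of levels $1,\dots,t$.

Fix such a query and an index $i>t$. Then $x_i^+-x_i^-$ is a linear combination of at most $3m_i$ signs that are independent of the query, with coefficients in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $2\delta_i$ with probability at most $2e^{-\beta m_i}$.

By (A2), all simulated answers are true values of $f$, except with probability $2q\sum_ie^{-\beta m_i}$. When they are, the real and simulated executions coincide.

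The simulated output is independent of the signs of level $R$. It therefore satisfies $z_R\ge\alpha m_R$ with probability at most $e^{-\beta m_R}$. Now average over the random bits and compare with Lemma 7. The total variation error, averaged over the signs, is at least

$$1-\frac1K-(2q+6)\sum_ie^{-\beta m_i}.$$

This exceeds $0.99$ for large $K$ if every $m_i$ is at least $m_*=\lceil C\ln(qK)\rceil$, where $C$ is a large constant. For such level sizes, we conclude that $T\ge R-1$.

*Case $2\tau>1$.* Take $r=1$, $m_i=m_*$, and $R=\lfloor K/(3m_*)\rfloor$.

*Case $2\tau<1$.* Take any $r<2\tau$ and $m_1=\lfloor(1-r)K/3\rfloor$. Then $3\sum_im_i\le K$ and $m_i\ge r^{i-1}m_1-1/(1-r)$. Since $m_*=K^{o(1)}$, we can use $R=(1-o(1))\ln K/\ln(1/r)$ levels. The claim follows because $r$ may be arbitrarily close to $2\tau$. ∎

## C Proof of the lower bound for cardinality constraints

We prove Theorem 5, whose upper bound is Theorem 2. Again let $\epsilon=1$. Fix $R\ge2$ and a small $\eta>0$, and put

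$$\lambda=\frac{\tau}{1+\eta},\qquad\nu=\frac{1-e^{-\lambda\eta}}{\eta}.$$

We first analyze a deterministic flow, and then realize it as a limit of instances.

**The flow.** Let $\Lambda$ be large and $w_i=\Lambda^i$. The quantities $x_1(t),\dots,x_{R+1}(t)$ start at zero. Their initial growth rates are $w_1e^\vartheta,w_2,\dots,w_{R+1}$.

For $1\le i<R$, let $t_i$ be the time at which $x_i+\eta x_{i+1}$ reaches a threshold $h_i$. At that time, the rate of $x_i$ is multiplied by $e^{-\lambda}$ and the rate of $x_{i+1}$ by $e^{-\lambda\eta}$. The flow stops at the time $t_*$ when $\sum_ix_i$ reaches a threshold $h$.

Prescribe times $1-\eta<t_1<\dots<t_{R-1}<t_*=1$, independent of $\Lambda$, and choose the thresholds so that these times occur at $\vartheta=0$. Keep the thresholds fixed as $\vartheta$ varies. For small $\vartheta$, the order of the times is unchanged. Each time solves a linear equation with positive slope given the earlier ones, so it is smooth in $\vartheta$.

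**Its derivative.** Dots denote derivatives in $\vartheta$ at zero. Let $D_i=\dot x_i(t)$ for $t$ just before $t_i$, and let $D_R=\dot x_R(1)$. Then $D_1=w_1t_1$. Before $t_i$, we have $x_{i+1}(t)=w_{i+1}t$. If $w_i'\le w_i$ is the rate of $x_i$ just before $t_i$, then

$$\dot t_i=-\frac{D_i}{w_i'+\eta w_{i+1}},\qquad D_{i+1}=w_{i+1}(1-e^{-\lambda\eta})\,\dot t_i.$$

As $\Lambda\to\infty$, this gives $D_i=\big((-\nu)^{i-1}+o(1)\big)w_1t_1$ and $w_i\dot t_i=o(w_1)$. Thus $\dot x_i(1)=D_i+o(w_1)$ for $2\le i\le R$, and $\dot x_1(1)\ge D_1-o(w_1)$.

Also $\dot t_*=O(w_1/w_{R+1})$, so $w_i\dot t_*=o(w_1)$ for $i\le R$. Let $\phi(\vartheta)$ be the sum of $x_i(t_*)$ over odd $i\le R$. We obtain, at $\vartheta=0$,

$$\phi'(0)\ge w_1\Big((1-\eta)\sum_{\text{odd }i\le R}\nu^{i-1}-o(1)\Big),\qquad x_1(t_*)\le w_1. \tag{A6}$$

**The instances.** Fix $\Lambda$, and let $m$ be large. Take disjoint classes $V_1,\dots,V_{R+1}$ of $m^3$ elements each, and let $K=\lfloor mh\rfloor$. With $n_i=|X\cap V_i|$ and $\vartheta\ge0$, define

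$$f(X)=\vartheta n_1+\sum_{i=1}^{R+1}(\tau+\ln w_i)\,n_i-\lambda\sum_{i<R}\max\{0,\ n_i+\eta n_{i+1}-mh_i\}.$$

This function is normalized, monotone, and submodular, with drop at most $\tau$.

Let each unchosen element $v$ arrive at rate $m^{-2}e^{f_X(v)-\tau}$, where $X$ is the current set. The first $K$ arrivals form a run of Smoothed Greedy. Only $O(m)$ elements are used. Hence each class arrives at $(1-o(1))m$ times its rate in the flow, as determined by the thresholds already crossed. The exception is when some $n_i+\eta n_{i+1}$ lies in $(mh_i-1,mh_i)$, which lasts for expected time $O(1/m)$.

Apply the law of large numbers for Poisson processes successively between the finitely many crossings. It shows that $|S\cap V_i|/m\to x_i(t_*)$ in probability, uniformly for small $\vartheta$. These ratios are bounded by $h$, so their means converge too.

The entries of each $J_v$ sum to zero, because $|S|=K$. Therefore

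$$2\,\frac{d}{d\vartheta}\sum_{\text{odd }i\le R}\mathbb E|S\cap V_i|\le\sum_{v\in V_1}\|J_v\|_1\le\chi\cdot\mathbb E|S\cap V_1|.$$

Bound $\chi$ by $\sup\chi$, integrate over a short interval $[0,\vartheta]$, and divide by $m\vartheta$. Let $m\to\infty$, then $\vartheta\to0$, and then $\Lambda\to\infty$. By (A6),

$$\sup\chi\ge2(1-\eta)\sum_{\text{odd }i\le R}\nu^{i-1}.$$

Finally let $\eta\to0$, so that $\nu\to\tau$, and let $R\to\infty$. The bound tends to $2/(1-\tau^2)$ if $\tau<1$, and to infinity otherwise. ∎

## D Sampling at arbitrary temperatures

We prove Theorem 6. Let $w_X(v)=e^{f_X(v)/\epsilon}$ if $v\notin X$ and $X\cup\{v\}\in\mathcal I$, and let $w_X(v)=0$ otherwise. These weights are nonincreasing in $X$.

> **Algorithm 2** Speculative Smoothed Greedy
>
> Start from $X=\emptyset$, and repeat the following phase until $X$ is maximal.
>
> 1. Query $w_X$, and draw $u_1,\dots,u_K$ independently with probabilities proportional to it.
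> 2. In one round, compute $w_{X\cup\{u_1,\dots,u_{j-1}\}}(u_j)/w_X(u_j)$ for all $j$. Accept each $u_j$ with this probability.
> 3. Add to $X$ all proposals before the first rejection.

**Exactness.** Put $Z_l=\sum_vw_{S_l}(v)$. Suppose that the current set $S_l$ is not maximal and that the current phase began at $S_k$. The element $v$ is added without a rejection with probability $w_{S_l}(v)/Z_k$. A rejection occurs with probability $1-Z_l/Z_k$. A new phase then begins, and its first proposal is always accepted.

In either case the next element has distribution $w_{S_l}/Z_l$. Hence the sampler is exact, and conditioning on the output sequence leaves the rejection probabilities unchanged. With $\Delta_j=\ln(Z_{j-1}/Z_j)\ge0$, the rejection probability above is at most $\sum_{k<j\le l}\Delta_j$.

**Number of phases.** Condition on the output sequence, and fix $b\ge1$. Divide $\{0,\dots,|S|-1\}$ into blocks according to the value of $\lfloor\log_{1+1/b}(l+1)\rfloor$. There are at most $1+2b\ln K$ blocks. A block $I$ with least element $l_0$ has $|I|-1\le(l_0+1)/b$.

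After the first rejection in $I$, every phase under way in $I$ began in $I$. The expected number of rejections in $I$ is therefore at most

$$1+(|I|-1)\sum_{j\in I,\ j>l_0}\Delta_j\le1+\frac1b\sum_{j\in I,\ j>l_0}j\Delta_j.$$

Monotonicity of $f$ gives $Z_j\ge1$ for $j<|S|$. Summation by parts then gives $\sum_{1\le j<|S|}j\Delta_j\le\sum_{j<|S|}\ln Z_j$.

Now $\ln Z_j$ equals the conditional expected gain of step $j+1$ divided by $\epsilon$, plus the entropy of that step. Hence

$$\mathbb E\sum_{j<|S|}\ln Z_j\le F:=\frac{\mathrm{OPT}}{\epsilon}+K\ln n.$$

The expected number of phases is at most $2+2b\ln K+F/b$. Each phase takes two rounds of $O(n)$ queries. Choosing $b=\sqrt{F/\ln K}$ proves the upper bound.

**Lower bound.** Use the instances of Appendix B.4 with $\tau=\epsilon$ and rank $K'$. They have $\mathrm{OPT}/\epsilon=O(K'^2\ln K')$, which is at most $W$ for a suitable $K'=\Theta(\sqrt{W/\ln W})$. Add $K-K'$ singleton parts of zero value. This does not change the distribution of the other choices. Since $K$ is polynomial in $K'$, that argument gives a lower bound of $\Omega(K'/\ln K')=\Omega(\sqrt W/\ln^{3/2}W)$ rounds. ∎
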